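\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\List}{\mathrm{List}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Single Budget Can Make Submodular Maximization Inapproximable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct downward-closed constraints on $n$ elements under which every monotone submodular function can be maximized within $1-1/e$ in polynomial time, while one additional cardinality constraint rules out even a ratio of $n^{-\rho}$, for an absolute constant $\rho>0$. The hardness holds unconditionally in the value oracle model, and under $\mathrm{P}\ne\mathrm{NP}$ for coverage functions. If only value queries are counted, the loss is essentially the largest possible: a bound of $k$ elements can lower the ratio from $1-1/e$ to $O(k^{\eps-1})$, for any fixed $\eps>0$, whereas the best single element gives $1/k$.

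Thus the principle that a knapsack constraint costs only a constant factor, which holds for matroids, for their intersections and for all linear objectives, is false in general. We also show that every black-box method for adding a knapsack loses a factor of $n^{\Omega(1)}$, and we give one that loses $O(n^{1/3})$.
\end{abstract}

\section{Introduction}

Let $U$ be a set of $n$ elements. For $f:2^U\to\mathbb{R}$, write $f(X\mid Y)=f(X\cup Y)-f(Y)$. The function $f$ is \emph{submodular} if the marginal value $f(u\mid Y)$ of an element $u\notin Y$ never increases as $Y$ grows, and \emph{monotone} if all marginal values are non-negative. In this paper an \emph{objective} is a non-negative monotone submodular function, accessed through value queries. Every objective is subadditive.

An \emph{independence system} is a non-empty family $\cF\subseteq 2^U$ that is closed under taking subsets. It defines the problem
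\begin{equation}\label{eq:plain}
\max\{f(X): X\in\cF\}.
\end{equation}
Often the elements also have costs $c_u\ge0$, and the solution has to be paid for from a budget $B$. The problem then becomes
\begin{equation}\label{eq:budget}
\max\Big\{f(X): X\in\cF \text{ and } \sum_{u\in X}c_u\le B\Big\}.
\end{equation}
The simplest budget is a cardinality constraint $|X|\le k$. We ask how much harder (\ref{eq:budget}) can be than (\ref{eq:plain}).

Earlier work points to the answer ``by a constant factor''. A knapsack alone admits the ratio $1-1/e$~\cite{Svi04}. So does a matroid~\cite{CCPV11}, and the two together admit $1-1/e-\eps$~\cite{CVZ10}, even if the knapsack is replaced by a multiple knapsack~\cite{FKS21}. For $p$ matroids, the greedy algorithm achieves $\frac1{p+1}$~\cite{FNW78}. Sarpatwar, Schieber and Shachnai~\cite{SSS19} showed that local search, with swaps chosen by marginal density, keeps the ratio $\frac{1-e^{-(p+1)}}{p+1}$ in the presence of a knapsack. A constant-factor loss is also known for all $p$-systems~\cite{BV14}, and for all algorithms that round the multilinear relaxation by a monotone contention resolution scheme~\cite{CVZ14}. Table~\ref{tab:known} lists some of these bounds.

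Each of these results works inside a particular algorithm for (\ref{eq:plain}). The simplicity of the modification in~\cite{SSS19}, and its very small loss, suggest that the algorithm might not matter. For \emph{linear} objectives it does not. Subtracting a multiple of the cost from a linear function leaves a linear function, and Lagrangian relaxation turns an $\alpha$-approximation for (\ref{eq:plain}) into an $\Omega(\alpha)$-approximation for (\ref{eq:budget}). Kulik and Shachnai~\cite{KS08} give the sharp form of this argument. For submodular objectives the argument breaks, since the Lagrangian function is neither monotone nor non-negative. The best general reduction we know of replaces $f$ by the square root of a linear function~\cite{GHIM09} and loses $O(\sqrt n\log n)$. On the other hand, we know of no earlier independence system for which a budget was shown to cost more than a constant factor.

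\paragraph{Our Contribution.}
We show that a budget can destroy approximability.

\begin{itemize}
\item There are independence systems, with polynomial-size descriptions and a polynomial-time independence test, for which (\ref{eq:plain}) has a deterministic polynomial-time $(1-1/e)$-approximation for every objective (Theorems~\ref{thm:alg} and~\ref{thm:time}). With a cardinality constraint added, a ratio of $n^{-\rho}$ requires exponentially many value queries, and it is NP-hard for coverage functions (Theorem~\ref{thm:poly}).

\item If the algorithm for (\ref{eq:plain}) is charged only for its value queries, the ratio can drop from $1-1/e$ to $O(k^{\eps-1})$, where $k=n^{\Omega(1)}$ is the cardinality bound. This holds even when the output may contain $k^{1/\eps}$ elements (Theorem~\ref{thm:tight}). The exponent is optimal, as the best single element is a $1/k$-approximation.

\item The same bound holds for reductions that may call a $(1-o(1))$-approximate solver for (\ref{eq:plain}) on objectives of their choice (Theorem~\ref{thm:bb}). Conversely, a simple reduction loses only $O(n^{1/3})$ (Theorem~\ref{thm:red}).
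\end{itemize}

In these examples, any two of the three ingredients (a submodular objective, the system $\cF$ and the budget) admit a constant ratio, but the three together do not. The systems are built for this purpose, and the constant $\rho$ is small. We do not determine the optimal exponent in terms of $n$.

The main new tool is a property of the Boolean cube (Lemma~\ref{lem:span}). For \emph{every} objective on the points of the cube, some Hamming ball of small radius leaves almost every point with a negligible marginal value. Declaring the balls feasible therefore makes an otherwise hard constraint easy. However, there is a coverage function for which a ball is valuable only if a very large number of its points are taken. A budget makes the balls useless for this function, and the hard constraint reappears.

The other ingredients are borrowed. We use the codes of Parvaresh and Vardy~\cite{PV05}, with the list-recovery argument of Guruswami, Umans and Vadhan~\cite{GUV09}. The functions in Lemma~\ref{lem:hide} adapt the matroids of Balcan and Harvey~\cite{BH18}. Dobzinski and Vondr\'ak~\cite{DV12} used list-decodable codes to hide NP witnesses in submodular problems. Our coverage function is based on bit sampling~\cite{IM98}.

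\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Constraint} & \textbf{Without a budget} & \textbf{With one budget}\\ \hline
Matroid & $1-1/e$ \cite{CCPV11} & $1-1/e-\eps$ \cite{CVZ10}\\ \hline
$p$ matroids & $1/(p+1)$ \cite{FNW78} & $(1-e^{-(p+1)})/(p+1)$ \cite{SSS19}\\ \hline
$p$-system & $1/(p+1)$ \cite{FNW78,CCPV11} & $1/(p+3+\eps)$ \cite{BV14}\\ \hline
\textbf{This paper}, polynomial time & $1-1/e$ & at most $n^{-\rho}$\\ \hline
\textbf{This paper}, polynomial queries & $1-1/e$ & $O(k^{\eps-1})$\\ \hline
\end{tabular}
\caption{The effect of a budget. The first three rows give representative guarantees, not always the best known.}
\label{tab:known}
\end{table}

\section{An Easy Constraint}
\label{sec:easy}

Fix $\eps\in(0,1/4]$, and let $H_2$ denote the binary entropy function. Choose $\eta\in(0,1/2)$ and then $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:const}
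5H_2(\eta)\le\eps \qquad\text{and}\qquad (2\delta^{\eta})^5\le 2^{-1/\eps}.
\end{equation}
Let $L$ be the least integer with $(4/3)^L\delta\ge1$, and put $\gamma=\delta/(9\cdot3^L)$ and $s=\lceil5/\gamma\rceil$. All of these depend only on $\eps$. For an integer $\kappa$, always assumed sufficiently large, let
\[
k=2^\kappa,\qquad d=(s+1)\kappa,\qquad U=\{0,1\}^d,\qquad n=|U|=k^{s+1}.
\]
Note that $n^\gamma\ge k^5$. Points of $U$ are added modulo $2$. The \emph{ball} $N(a)$ is the set of points at Hamming distance at most $\delta d$ from $a$.

Let $t$ be an integer with $k^\eps\le t\le k$. A \emph{code} is a family $\cC$ of subsets of $U$, called \emph{codewords}, each of size at most $k$. Our independence system is
\[
\cF(\cC)=\cF_0\cup\{X: X\subseteq C\text{ for some }C\in\cC\},
\]
where
\[
\cF_0=\{X:|X\setminus N(a)|\le t\text{ for some }a\in U\}.
\]
In words, one may take a ball together with $t$ arbitrary points, or a codeword. A set $H\subseteq U$ is \emph{sparse} if $|H|\le n/k^2$, and its \emph{list} is $\List(H)=\{C\in\cC:|C\cap H|>t\}$.

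\subsection{The Algorithm}

The algorithm extends every ball greedily. It then picks the ball that leaves the least total marginal value, and examines the codewords containing many of the points that are still valuable.

\begin{algorithm}[h]
\caption{\textsc{BallGreedy}$(g,\cC,t)$}
\begin{algorithmic}[1]
\For{each $a\in U$}
  \State Set $S_a=N(a)$
  \State Repeat $t$ times: add to $S_a$ a point $u$ maximizing $g(u\mid S_a)$
\EndFor
\State Let $V=\max_a g(N(a))$, and let $a^*$ minimize $\sum_{u\in U}g(u\mid N(a))$
\State Let $H=\{u\in U: g(u\mid N(a^*))>V/k^3\}$
\State \Return the best among the sets $S_a$ and the codewords in $\List(H)$
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule, so $V$, $a^*$ and $H$ are determined by $g$ alone.

\subsection{Analysis}

\begin{theorem}\label{thm:alg}
For every code $\cC$ and every objective $g$, \textsc{BallGreedy} is a $(1-1/e)$-approximation for maximizing $g$ over $\cF(\cC)$. The set $H$ it computes is sparse, and it makes $O(n^3)+|\List(H)|$ value queries.
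\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:span}
Let $g$ be an objective on $U$, and let $V=\max_a g(N(a))$. If $a$ and $u$ are independent uniform points of $U$, then $\E[g(u\mid N(a))]\le n^{-\gamma}V$.
\end{lemma}

\begin{proof}
Since $u\in N(u)$, we have $g(\{u\})\le V$, and so $g(N(a)\cup\{u\})\le2V$. The claim is therefore trivial for $V=0$. Moreover, replacing $g$ by the objective $\min\{g,2V\}$ changes none of the quantities in the statement. After scaling, we may assume that $2V=1$ and $0\le g\le1$.

Let $\Delta_j$ be the average of $g(u\mid N(a))$ over the pairs $(a,u)$ at distance $j$, and let $\mu(x)=\max\{\Delta_j:0\le j\le\min\{x,d\}\}$. Then $\mu(\delta d)=0$. We show that for all integers $j,m$ with $\delta d<j\le d$ and $1\le m\le\delta d/8$,
\begin{equation}\label{eq:rec}
\Delta_j\le2^{-m}+2^m\mu(3j/4).
\end{equation}

There is an $m$-dimensional subspace $W\subseteq\{0,1\}^j$ in which every non-zero vector has weight greater than $j/4$. Indeed, by Hoeffding's inequality, a random linear map $\{0,1\}^m\to\{0,1\}^j$ sends a given non-zero vector to one of weight at most $j/4$ with probability at most $e^{-j/8}$, and $2^me^{-j/8}<1$.

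Choose a uniform point $u$ and, independently, a uniform injection $\sigma:[j]\to[d]$. For $w\in\{0,1\}^j$, let $\sigma(w)\in U$ have the bit $w_i$ in position $\sigma(i)$, and zeros elsewhere. Put
\[
a=u+\sigma(1,\dots,1),\qquad R=\{u+\sigma(w):w\in W,\ w\ne0\}.
\]
Then $(a,u)$ is a uniform pair at distance $j$. Monotonicity and submodularity give
\begin{equation}\label{eq:split}
g(u\mid N(a))\le g(R\cup\{u\}\mid N(a))\le g(u\mid R)+\sum_{y\in R}g(y\mid N(a)).
\end{equation}

For the first term we use the standard leave-one-out argument. Condition on $\sigma$ and on the coset $K=u+\sigma(W)$. Then $u$ is uniform in $K$, and $R=K\setminus\{u\}$. By submodularity,
\[
\sum_{y\in K}g(y\mid K\setminus\{y\})\le g(K)-g(\emptyset)\le1.
\]
Hence $\E[g(u\mid R)]\le2^{-m}$.

For the sum, note that $a$ is uniform and independent of $\sigma$. So for each fixed non-zero $w\in W$, the pair $(a,u+\sigma(w))$ is a uniform pair at distance $j-|w|\le3j/4$, where $|w|$ is the weight of $w$. Taking expectations in (\ref{eq:split}) proves (\ref{eq:rec}).

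Now let $r=\lfloor\delta d/(8\cdot3^L)\rfloor\ge2$ and $x_i=(4/3)^i\delta d$. We prove by induction on $i=0,\dots,L$ that $\mu(x_i)\le2^{-r3^{L-i}}$. This holds for $i=0$. For $i\ge1$, put $v=r3^{L-i}$ and apply (\ref{eq:rec}) with $m=v+1\le3v\le\delta d/8$. As $v\ge2$, we get
\[
\mu(x_i)\le2^{-v-1}+2^{v+1}\cdot2^{-3v}\le2^{-v}.
\]
Since $x_L\ge d$, every $\Delta_j$ is at most $2^{-r}=2^{1-r}V$. For large $d$ we have $r-1\ge\gamma d$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:heavy}
The set $H$ is sparse, and every set $O\subseteq U$ with $|O|\le k$ satisfies
\[
g(O)\le g\big(N(a^*)\cup(O\cap H)\big)+V/k^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:span}, $\sum_u g(u\mid N(a^*))\le n^{1-\gamma}V\le nV/k^5$. If $V=0$ then $H$ is empty, and otherwise $|H|\le n/k^2$. Each point of $O\setminus H$ adds at most $V/k^3$ to any superset of $N(a^*)$, and there are at most $k$ such points.
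\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
All the candidates belong to $\cF(\cC)$, and the query bound is immediate. Let $\beta=1-(1-1/t)^t$. The guarantee of the greedy algorithm~\cite{NWF78}, applied to $g(\cdot\mid N(a))$, gives $g(S_a)\ge\beta\,g(N(a)\cup T)$ whenever $|T|\le t$. The output is therefore worth at least $\beta$ times the value of any member of $\cF_0$. Also, $(1-1/t)^t\le e^{-1-1/(2t)}\le e^{-1}(1-\frac1{4t})$, so
\begin{equation}\label{eq:beta}
\beta(1-k^{-2})\ge1-\frac1e+\frac1{4et}-\frac1{k^2}\ge1-\frac1e .
\end{equation}

Let $O$ be an optimal solution. If $O\in\cF_0$, we are done. Otherwise, by monotonicity, we may take $O$ to be a codeword.

\smallskip\noindent\textbf{Case 1:} $|O\cap H|>t$. Then $O\in\List(H)$, and the output is optimal.

\smallskip\noindent\textbf{Case 2:} $|O\cap H|\le t$. Then $N(a^*)\cup(O\cap H)\in\cF_0$. Balls are feasible, so $V\le g(O)$. By Lemma~\ref{lem:heavy}, this member of $\cF_0$ has value at least $(1-k^{-2})g(O)$, and (\ref{eq:beta}) completes the proof.
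\end{proof}

\subsection{Running Time Analysis}
\label{sec:time}

The only step that may take super-polynomial time is the computation of $\List(H)$. It can be done efficiently for Parvaresh--Vardy codes. Let
\begin{equation}\label{eq:pv}
t=\lceil k^{1-1/(2s)}\rceil,\qquad D=\lceil k^{1/(4s)}\rceil,\qquad h=\lfloor k^{1-1/s}\rfloor+1 .
\end{equation}
Let $E\in\FF_k[x]$ be an irreducible polynomial of degree $D$. In characteristic $2$, one can be found in deterministic polynomial time~\cite{Sho90}. For $p\in\FF_k[x]$ of degree less than $D$, let $p_i=p^{h^i}\bmod E$, and define the \emph{graph} of $p$ as
\[
\Gamma_p=\{(x,p_0(x),\dots,p_{s-1}(x)):x\in\FF_k\}\subseteq\FF_k^{s+1}.
\]
Each graph has $k$ points. Since $p_0=p$, two different graphs share fewer than $D$ points.

An \emph{algebraic code} is described by $E$, a list $\Pi$ of bijections $\FF_k^{s+1}\to U$ given as tables, and a CNF formula $\Phi$ on the $\kappa D$ bits that encode a polynomial $p$. Its codewords are the sets $\pi(\Gamma_p)$, where $\pi\in\Pi$ and $p$ satisfies $\Phi$. With $t$ as in (\ref{eq:pv}), we call $\cF(\cC)$ an \emph{algebraic system}.

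\begin{theorem}\label{thm:time}
For algebraic systems, both the independence test and \textsc{BallGreedy} run in deterministic time polynomial in the size of the description.
\end{theorem}

\begin{proof}
Membership in $\cF_0$ is decided by trying all $n$ centers. A set $X\notin\cF_0$ has more than $t\ge D$ points. For each $\pi\in\Pi$, interpolation yields at most one polynomial $p$ whose graph could contain $\pi^{-1}(X)$, and this candidate is checked directly.

To compute the list of a sparse set $H$ we follow~\cite{PV05,GUV09}. Fix $\pi\in\Pi$. We have $|H|\le k^{s-1}<h^s\le n$. By solving a linear system, we find a non-zero polynomial $Q(y_0,\dots,y_{s-1})$ over $\FF_k$, of degree less than $h$ in each variable, that vanishes on the last $s$ coordinates of every point of $\pi^{-1}(H)$.

Suppose that $|\pi(\Gamma_p)\cap H|>t$. The polynomial $Q(p_0(x),\dots,p_{s-1}(x))$ then has more than $t$ roots. Its degree is at most $s(h-1)(D-1)\le sk^{1-3/(4s)}\le t$, so it is zero. Reducing modulo $E$ shows that $p$, as an element of the field $\FF_k[x]/(E)$, is a root of
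\[
Q^*(z)=Q(z,z^h,\dots,z^{h^{s-1}}).
\]
Different monomials of $Q$ become different powers of $z$. Hence $Q^*$ is non-zero, and its degree is less than $h^s\le n$. In characteristic $2$, its roots can be found in deterministic polynomial time~\cite{Ber70}. We keep the roots $p$ that satisfy $\Phi$ and have $|\pi(\Gamma_p)\cap H|>t$.
\end{proof}

\section{Adding a Cardinality Constraint}
\label{sec:hard}

Write $\OPT_k=\max\{f(X):X\in\cF,\ |X|\le k\}$. In the query lower bounds of this section, the algorithm may be randomized, knows $\cF$ completely and has unlimited time.

\begin{theorem}\label{thm:tight}
Fix $\eps\in(0,1/4]$. For every sufficiently large power of two $k$, there is an independence system $\cF$ on $n=k^{s+1}$ elements with the following properties.
\begin{enumerate}
\item[(a)] A deterministic algorithm maximizes every objective over $\cF$ within $1-1/e$, using $O(n^3)$ value queries.
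\item[(b)] For every algorithm making at most $2^{k^\eps}$ value queries, there is an objective $f$ on which it has probability $o(1)$ of finding a set $X\in\cF$ with $|X|\le k^{1/\eps}$ and $f(X)\ge7k^{\eps-1}\OPT_k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:poly}
Let $\eps=1/4$ and $\rho=1/(4s(s+1))$. Consider maximization over an algebraic system under the additional constraint $|X|\le k$.
\begin{enumerate}
\item[(a)] For every sufficiently large power of two $k$, there is an algebraic system of description size $\mathrm{poly}(n)$ with the following property. Every algorithm making at most $2^{n^\rho}$ value queries has, on some objective, probability $o(1)$ of achieving the ratio $n^{-\rho}$.
\item[(b)] Achieving the ratio $n^{-\rho}$ is NP-hard, even for an explicitly given coverage function.
\end{enumerate}
\end{theorem}

\subsection{The Objective}

Let $\ell=5\kappa\le d$, and let $\cI$ be the family of $\ell$-element subsets of $[d]$. Thus $2^\ell=k^5$ and $|\cI|\le n$. For $I\in\cI$, let $\varphi_I(X)$ be the number of different patterns that the points of $X$ show on the coordinates in $I$. Define
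\[
\varphi(X)=\frac1{|\cI|}\sum_{I\in\cI}\varphi_I(X).
\]
Up to scaling, $\varphi$ is a coverage function. Its universe consists of the at most $n^2$ pairs of a set $I$ and a pattern.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(i)] If $X\in\cF_0$ and $|X|\le k^{1/\eps}$, then $\varphi(X)\le3t$.
\item[(ii)] Let $u_1,\dots,u_k$ be random points such that, for each $I\in\cI$, any two of them agree on $I$ with probability at most $k^{-5}$. Then $\varphi(\{u_1,\dots,u_k\})\ge k/2$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a$ satisfy $|X\setminus N(a)|\le t$. Call $u\in N(a)$ \emph{exceptional} for $I$ if it differs from $a$ in more than $\eta\ell$ coordinates of $I$. Draw the coordinates of a uniform $I$ one at a time, without replacement. Any $j$ specified draws all hit coordinates where $u$ and $a$ differ with probability at most $\delta^j$. By a union bound and (\ref{eq:const}), $u$ is exceptional with probability at most $2^\ell\delta^{\eta\ell}\le k^{-1/\eps}$.

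The expected number of exceptional points in $X$ is thus at most $1$. The other points of $N(a)$ show at most $2^{H_2(\eta)\ell}\le k^\eps$ patterns. Hence $\varphi(X)\le1+k^\eps+t\le3t$.

(ii) For each $I$, the difference $k-\varphi_I(\{u_1,\dots,u_k\})$ is non-negative and is at most the number of pairs that agree on $I$. So $k-\varphi(\{u_1,\dots,u_k\})$ has expectation at most $k^{-3}$, and Markov's inequality applies.
\end{proof}

\subsection{Analysis}

Let $\tau=\lceil k/t\rceil$. Call a code \emph{spread} if
\begin{equation}\label{eq:spread}
\varphi_I\Big(\bigcup_{C\in J}C\Big)\ge|J|\,(k-t/4)
\qquad\text{for all }I\in\cI\text{ and all }J\subseteq\cC\text{ with }|J|\le2\tau .
\end{equation}
We first show that large spread codes exist, and then that an objective can hide one codeword of such a code.

\begin{lemma}\label{lem:codes}
\begin{enumerate}
\item[(i)] For $t=\lceil k^\eps\rceil$ and $D=\lfloor t/32\rfloor$, there is a spread code with $k^D$ codewords such that $|\List(H)|\le n$ for every sparse set $H$.
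\item[(ii)] For $t$ and $D$ as in (\ref{eq:pv}), there is a spread algebraic code with $k^D$ codewords, described by a single bijection and the empty formula.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), draw each of the $k^D$ codewords as $k$ independent uniform points. In (ii), choose the bijection $\pi$ uniformly at random. In both cases $D\le t/32$ and $2\tau\le k$.

Fix $I\in\cI$ and the indices of $j\le2\tau$ codewords, and expose their points one at a time. In (i) we expose the $jk$ draws. In (ii) we expose the images of the distinct points of the $j$ graphs, whose number is at least
\[
jk-\binom j2D\ge j(k-\tau D)\ge j(k-t/8).
\]
In either case at most $k^2$ points are exposed. Whatever the history, the next point repeats an earlier pattern on $I$ with probability at most $k^2\cdot\frac{n/k^5}{n-k^2}\le2k^{-3}$.

The inequality in (\ref{eq:spread}) can fail only if there are more than $jt/8$ repetitions. This has probability at most $(k^2\cdot2k^{-3})^{jt/8}\le k^{-jt/16}$. Summing over all $I$ and all choices of indices, the failure probability is at most
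\[
n\sum_{j\ge1}k^{jD-jt/16}\le n\sum_{j\ge1}k^{-jt/32}=o(1).
\]
The case $j=2$ also shows that the $k^D$ codewords are distinct.

It remains to bound the lists in (i). For a fixed sparse set $H$, each codeword lies in $\List(H)$ independently, with probability at most $\binom kt k^{-2t}\le k^{-t}$. So $|\List(H)|\ge n$ with probability at most $(k^{D-t})^n\le4^{-n}$. There are at most $2^n$ sets $H$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\cC$ be a spread code. There are objectives $f_C$, for $C\in\cC$, each with $\OPT_k=k/2$ over $\cF(\cC)$, such that the following holds. If $C$ is uniform in $\cC$, an algorithm making $q$ value queries to $f_C$ finds a set $X\in\cF(\cC)$ with $|X|\le k^{1/\eps}$ and $f_C(X)>3t$ with probability at most $(qn\tau+1)/|\cC|$.
\end{lemma}

\begin{proof}
For $I\in\cI$, $X\subseteq U$ and $J\subseteq\cC$, let
\[
\psi_I(X,J)=\varphi_I\Big(X\cup\bigcup_{C'\in J}C'\Big)-(k-t)|J| .
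\]
As a function on subsets of the disjoint union of $U$ and $\cC$, this is a coverage function minus a linear one, and so it is submodular. It is also monotone in $X$. By (\ref{eq:spread}),
\begin{equation}\label{eq:barrier}
\psi_I(X,J)\ge3t|J|/4\qquad\text{whenever }|J|\le2\tau .
\end{equation}
Define
\[
f_{C,I}(X)=\min\Big\{\frac k2,\ \min_{J\subseteq\cC\setminus\{C\},\ |J|\le\tau}\psi_I(X,J)\Big\},
\qquad
f_C=\frac1{|\cI|}\sum_{I\in\cI}f_{C,I}.
\]

Each $f_{C,I}$ is monotone, and it is non-negative by (\ref{eq:barrier}). To check submodularity, take $X,Y\subseteq U$. If $f_{C,I}(X)=k/2$, then $f_{C,I}(X\cup Y)=f_{C,I}(X)$ and $f_{C,I}(X\cap Y)\le f_{C,I}(Y)$, which gives the required inequality. The case $f_{C,I}(Y)=k/2$ is symmetric. Otherwise the two values are attained by some $J$ and $J'$, and
\[
f_{C,I}(X)+f_{C,I}(Y)\ge\psi_I(X\cup Y,J\cup J')+\psi_I(X\cap Y,J\cap J').
\]
The last term is at least $f_{C,I}(X\cap Y)$. If $|J\cup J'|\le\tau$, the other term is at least $f_{C,I}(X\cup Y)$ by definition. If $|J\cup J'|>\tau$, it is at least $3k/4\ge f_{C,I}(X\cup Y)$ by (\ref{eq:barrier}). Thus $f_C$ is an objective.

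If $C\notin J$ and $|J|\le\tau$, then (\ref{eq:spread}), applied to $J\cup\{C\}$, gives $\psi_I(C,J)\ge k-t/4\ge k/2$. So $f_C(C)=k/2=\OPT_k$.

Taking $J=\emptyset$ shows that $f_C\le\varphi$. Taking $J=\{C'\}$ shows that $f_C(X)\le t$ whenever $X$ lies in a codeword $C'\ne C$. By Lemma~\ref{lem:phi}(i), a set $X$ meets the requirements of the lemma only if $C$ is the unique codeword containing $X$.

Finally, define $f_*$ like $f_C$, but with $J$ ranging over all subsets of $\cC$ of size at most $\tau$. For every $X$ and $I$, fix one such $J$ that minimizes $\psi_I(X,J)$. Then $f_C(X)=f_*(X)$ unless $C$ lies in one of these minimizers, which happens for at most $n\tau$ codewords.

Fix the random bits of the algorithm and run it on $f_*$ for at most $q$ queries. For all but $qn\tau$ codewords $C$, the run on $f_C$ is identical. Its output succeeds for at most one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
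Let $\cF=\cF(\cC)$, with $t$ and $\cC$ from Lemma~\ref{lem:codes}(i). Part (a) follows from Theorem~\ref{thm:alg}. For part (b), apply Lemma~\ref{lem:hide}. We have $7k^{\eps-1}\cdot k/2>3t$, and $2^{k^\eps}n\tau+1=o(k^D)$. The success probability is $o(1)$ on average over $C$, and hence for some $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Here $n^\rho=k^{1/(4s)}\le D$, and $n^{-\rho}\cdot k/2>3t$ by (\ref{eq:pv}). Part (a) follows from Lemmas~\ref{lem:codes}(ii) and~\ref{lem:hide}, since $2^Dn\tau+1=o(k^D)$.

For part (b) we reduce from SAT. Given a formula $\Phi$, take the least sufficiently large $\kappa$ for which $D$ is at least the number of variables. Then $n$ is polynomial in the size of $\Phi$. Identify both $\FF_k^{s+1}$ and $U$ with the field $\FF_n$ by fixed bijections. Let $\Pi$ consist of the maps $z\mapsto bz+b'$ with $b,b'\in\FF_n$ and $b\ne0$. The instance consists of the resulting algebraic system, the objective $\varphi$ and the bound $k$.

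If $\Phi$ is unsatisfiable, the system equals $\cF_0$, and $\OPT_k\le3t$ by Lemma~\ref{lem:phi}(i).

Suppose that $p$ satisfies $\Phi$. A uniform $\pi\in\Pi$ maps two distinct points to a uniform pair of distinct points, and such a pair agrees on $I$ with probability at most $2^{-\ell}=k^{-5}$. By Lemma~\ref{lem:phi}(ii), some codeword $\pi(\Gamma_p)$ has value at least $k/2$. An $n^{-\rho}$-approximation therefore decides whether $\Phi$ is satisfiable.
\end{proof}

\section{Black-Box Reductions}

An \emph{$\alpha$-solver} for $\cF$ receives an objective $g$ and a set $Y$. If $Y\notin\cF$, it says so. Otherwise, it returns an $\alpha$-approximate maximizer of $g$ among the members of $\cF$ that contain $Y$. A \emph{reduction} is an algorithm for (\ref{eq:budget}) that accesses $\cF$ only through such a solver. The set $Y$ allows it to test independence, and to guess elements of the optimum as in~\cite{Svi04,SSS19}.

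\subsection{Algorithm}

The reduction below repeatedly solves the problem without the budget, takes what it can afford from the answer, and deletes the whole answer from the ground set. It uses the $(1-1/e)$-approximation for a single knapsack~\cite{Svi04}. We assume that elements which are infeasible on their own have been discarded.

\begin{algorithm}[h]
\caption{\textsc{Peel}$(f,c,B)$}
\begin{algorithmic}[1]
\State Let $M=\lceil n^{1/3}\rceil$ and $U_1=\{u\in U:c_u\le B/M\}$
\For{$i=1,\dots,M$}
  \State Call the solver with $g(X)=f(X\cap U_i)$ and $Y=\emptyset$
  \State Let $X_i$ be the intersection of its answer with $U_i$
  \State Let $T_i$ be the output of the knapsack algorithm on the ground set $X_i$
  \State Set $U_{i+1}=U_i\setminus X_i$
\EndFor
\State \Return the best among $T_1,\dots,T_M$ and the singletons
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:red}
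For every independence system on $n$ elements and every $\alpha$-solver, \textsc{Peel} is an $\alpha/(5\lceil n^{1/3}\rceil)$-approximation for problem~(\ref{eq:budget}).
\end{theorem}

\begin{proof}
Let $z$ be the value of the output, and let $O$ be an optimal solution. Fewer than $M$ elements of $O$ lie outside $U_1$, so $f(O\setminus U_1)\le Mz$. Every subset of $X_j$ that fits the budget has value at most $f(T_j)/(1-1/e)\le2z$. In particular, $f(O\cap X_j)\le2z$ for all $j$.

The sets $X_j$ are disjoint, so $|X_i|\le n/M\le M^2$ for some $i$. This $X_i$ is a union of $M$ sets of at most $M$ elements each, and each of them fits the budget. Hence $\alpha f(O\cap U_i)\le f(X_i)\le2Mz$. By subadditivity,
\[
f(O)\le f(O\setminus U_1)+\sum_{j<i}f(O\cap X_j)+f(O\cap U_i)\le Mz+2Mz+\frac{2Mz}{\alpha}\le\frac{5Mz}{\alpha}. \qedhere
\]
\end{proof}

A polynomial loss is unavoidable, even for an almost exact solver and a reduction with unlimited time. We return to the parameters of Section~\ref{sec:easy}.

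\begin{theorem}\label{thm:bb}
Fix $\eps\in(0,1/4]$, and consider the coverage function $\varphi$ with the cardinality bound $k$. For every randomized reduction making at most $2^{k^\eps}$ calls, there are an independence system $\cF$ on $n=k^{s+1}$ elements and a $(1-k^{-2})$-solver for it with the following property. The reduction has probability $o(1)$ of finding a set $X\in\cF$ with $|X|\le k^{1/\eps}$ and $\varphi(X)\ge7k^{\eps-1}\OPT_k$.
\end{theorem}

\begin{proof}
Let $t=\lceil k^\eps\rceil$, let $O$ consist of $k$ independent uniform points, and let $\cF=\cF(\{O\})$. For a call $(g,Y)$, let $V$, $a^*$ and $H$ be as in \textsc{BallGreedy}. The call is \emph{revealing} if $|O\cap H|>t/2$, or if $Y\subseteq O$ and $|Y|>t/2$. The solver answers a revealing call optimally for $\cF$. It answers any other call optimally for $\cF_0$, breaking ties by a fixed rule.

We check that these answers are valid. For a call that is not revealing, $Y\in\cF$ if and only if $Y\in\cF_0$. If $Y\not\subseteq O$, the two systems contain the same supersets of $Y$. Suppose that $Y\subseteq O$, so $|Y|\le t/2$. Then $N(a)\cup Y\in\cF_0$ for every $a$, and hence $V$ is at most the optimum of the call. The set $N(a^*)\cup(O\cap H)\cup Y$ belongs to $\cF_0$, and by Lemma~\ref{lem:heavy} its value is at least $g(O)-V/k^2$. The answer is therefore a $(1-k^{-2})$-approximation.

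Fix the random bits of the reduction and run it with the answers for $\cF_0$. Treat its output $X$ as one more call, with $Y=X$. These calls do not depend on $O$. Let $j=\lfloor t/2\rfloor+1$. Since $H$ is sparse, each call is revealing with probability at most
\[
\binom kjk^{-2j}+(k/n)^j\le2k^{-t/2}.
\]
As $(2^{k^\eps}+1)\cdot2k^{-t/2}=o(1)$, with probability $1-o(1)$ none of them is revealing. In that case the true run is the same, and $X$ belongs to $\cF$ only if it belongs to $\cF_0$. If it does, and $|X|\le k^{1/\eps}$, then $\varphi(X)\le3t<7k^\eps/2$ by Lemma~\ref{lem:phi}(i).

On the other hand, $\OPT_k\ge\varphi(O)\ge k/2$ with probability $1-o(1)$, by Lemma~\ref{lem:phi}(ii). The success probability is thus $o(1)$ on average over $O$, and hence for some $O$.
\end{proof}

\end{document}
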